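# Freezing and sweep order in domain decomposition for unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain decomposition for balanced optimal transport can freeze: the number of iterations needed for a fixed accuracy diverges as the cells become small. We ask whether this happens to the sequential algorithm of Medina, Nguyen and Schmitzer for unbalanced transport with Kullback–Leibler penalties. The answer depends on the order in which the cells are visited. If every sweep uses the same order, the suboptimality after $k$ sweeps is $O(k^{-1/3})$. This holds uniformly in the partition, the order, the marginals and the entropic regularization, which may vanish. If the direction of the sweeps alternates, the algorithm can freeze, even for the quadratic cost on the line. Finally, consider the quadratic cost in $\mathbb R^d$, started from the product plan, with $n$ cells of comparable mass drawn at random. Then the expected suboptimality decays like $e^{-k}$, up to an error $O((1+k)n^{-2/(d+2)})$. Neither the rate $e^{-k}$ nor the exponent $2/(d+2)$ can be improved.

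## 1 Introduction

### 1.1 Motivation

**Unbalanced optimal transport.** Let $\mu,\nu$ be measures on $X,Y$ and let $c$ be a cost function. Unbalanced transport [1, 2] replaces the marginal constraints of the Kantorovich problem by penalties. With Kullback–Leibler penalties of strength $\lambda>0$ and regularization $\varepsilon\ge0$, one minimizes

$$E(\pi)=\langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)+\lambda\,\mathrm{KL}(\mathrm P_X\pi|\mu)+\lambda\,\mathrm{KL}(\mathrm P_Y\pi|\nu)\tag{1}$$

over non-negative measures $\pi$ on $X\times Y$. The standard contraction estimate for the Sinkhorn algorithm [2] yields an iteration count of order $\lambda/\varepsilon$, which degenerates as $\varepsilon\to0$.

**Domain decomposition and freezing.** Domain decomposition [3, 4] divides $X$ into cells and optimizes the plan cell by cell. In the balanced case mass travels at most one cell per iteration. Thus $n$ cubic cells in $\mathbb R^d$ generally require at least of order $n^{1/d}$ iterations. Even on this time scale the iterates may stall at a suboptimal plan, a phenomenon called *freezing* [5, 12]. We use the word in a wider sense: a method freezes if the number of sweeps needed for some fixed accuracy is unbounded in the number of cells.

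Medina, Nguyen and Schmitzer [6] extended the method to unbalanced transport. Each cell now treats the $Y$-marginal of the other cells as a fixed background. For finite spaces and $\varepsilon>0$ they prove convergence by compactness, without a rate, and note that one partition suffices. In a one-dimensional experiment they also find that their sequential algorithm needs far fewer sweeps than the balanced theory would suggest [6, Section 4.2]. This leads to our question: *can unbalanced domain decomposition freeze at all?*

**Block coordinate methods.** The sequential algorithm is an exact block coordinate minimization, but the general theory does not answer the question. The standard bounds for cyclic orders assume Lipschitz gradients, which (1) lacks. They also deteriorate in general with the number of blocks [7, 8], and sweeping back and forth does not remove this worst-case dependence [9]. For relaxed transport, Fukunaga and Kasai [10] prove an $O(1/k)$ bound after $k$ passes of a randomized block Frank–Wolfe method with a quadratic penalty. Auricchio et al. [11] analyze a pairwise Frank–Wolfe method. We know of no published bound for the cell updates of [6] that is uniform in both the partition and $\varepsilon$.

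### 1.2 Outline

Section 2 fixes the setting, and Section 3.1 collects properties of a single cell update.

**Sweeps in a fixed order.** Section 3.2 shows that there is no freezing if the same partition is always traversed in the same order. After $k$ sweeps,

$$E(\pi^k)-\min E\le C\lambda k^{-1/3},$$

where $C$ depends only on bounds for $c/\lambda$ and for the initial plan (Theorem 3.7). If the partitions vary but consist of intervals of one linear order, the bound holds with exponent $1/5$. This covers left-to-right sweeps over the staggered partitions of the experiment mentioned above. The proof uses a functional of ordered pairs of cells, in the spirit of Glimm's interaction functional [13].

**Random order.** Section 3.3 treats the quadratic cost with $n$ cells drawn independently at random. Starting from $\mu\otimes\nu$, the plan after $kn$ updates satisfies

$$\mathbb E\,[E(\pi)-\min E]\le e^{-k}\,[E(\mu\otimes\nu)-\min E]+C(1+k)\,n^{-2/(d+2)}$$

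(Theorem 3.11). Refining the partition therefore improves the bound. The factor $e^{-k}$ is familiar from continuous-time best-response dynamics [14]. The main work is to show that exact cell updates keep the cell marginals diffuse, even without entropy.

**Lower bounds.** Section 4 shows that freezing does occur if the sweep direction alternates. It also occurs in a fixed order if the penalty on the first marginal is replaced by a constraint. The section ends with lower bounds for the random order.

## 2 Background

### 2.1 Setting and notation

- As in the convergence analysis of [6], $X$ and $Y$ are finite. No constant below depends on their cardinalities. The measures $\mu,\nu$ are probability measures with full support.
- A *plan* is a non-negative measure $\pi$ on $X\times Y$. Its mass is $\|\pi\|$ and its marginals are $\mathrm P_X\pi$ and $\mathrm P_Y\pi$. The norm of $L^2(\nu)$ is $\|\cdot\|_2$.
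- We set $\varphi(s)=s\log s-s+1$ and $\mathrm{KL}(\sigma|\tau)=\int\varphi(\mathrm d\sigma/\mathrm d\tau)\,\mathrm d\tau$.
- We fix a minimizer $\pi^*$ of (1) and write $\Delta(\pi)=E(\pi)-E(\pi^*)$. The sum of the first three terms of (1) is denoted by $G(\pi)$. It splits into separate contributions of the points $x\in X$.
- A *cell* is a non-empty set $J\subset X$, and $\pi_J$ is the restriction of $\pi$ to $J\times Y$. We use the densities
$$a=\frac{\mathrm d\,\mathrm P_X\pi}{\mathrm d\mu},\qquad \rho=\frac{\mathrm d\,\mathrm P_Y\pi}{\mathrm d\nu},\qquad v_J=\frac{\mathrm d\,\mathrm P_Y\pi_J}{\mathrm d\nu},\qquad v_x=v_{\{x\}}.$$
They inherit the decorations of the plan. For instance, $\rho'$ belongs to $\pi'$ and $v_x^*$ to $\pi^*$.

### 2.2 Domain decomposition for unbalanced transport

**Definition 2.1 (Cell update and sweep).** An *update* of the cell $J$ replaces $\pi_J$ by a minimizer of $\sigma\mapsto E(\pi-\pi_J+\sigma)$ over the non-negative measures on $J\times Y$. A *sweep* over an ordered partition of $X$ updates its cells one after another.

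A sweep is [6, Algorithm 3]. Minimizers exist by coercivity, and updates do not increase $E$. For $\varepsilon=0$ the minimizer need not be unique, and any choice is allowed.

**Assumption 2.2.** We have $0\le\varepsilon\le\lambda$. For some $L\ge1$, the cost and the initial plan $\pi^0$ satisfy

$$0\le c\le L\lambda,\qquad E(\pi^0)\le L\lambda,\qquad \rho^0\le L.$$

This assumption holds throughout Section 3. We put $M=1+e^L(L+2)$ and $p=\lambda/\varepsilon\in[1,\infty]$.

## 3 Convergence uniformly in the partition

### 3.1 Properties of the cell update

**Lemma 3.1 (Optimality conditions).** *Let $\pi'$ arise from $\pi$ by an update of $J$. Then $a'>0$ on $J$ and $\rho'>0$ on $Y$. On $J\times Y$, the slack $s(x,y)=c(x,y)+\lambda\log a'(x)+\lambda\log\rho'(y)$ satisfies*

$$\pi'_J=e^{-s/\varepsilon}\mu\otimes\nu\quad\text{if }\varepsilon>0,\qquad\qquad s\ge0,\ \ \langle s,\pi'_J\rangle=0\quad\text{if }\varepsilon=0.\tag{2}$$

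*These conditions are also sufficient for optimality. Moreover,*

$$a'(x)^{1+1/p}=\big\|e^{-c(x,\cdot)/\lambda}/\rho'\big\|_{L^p(\nu)}\qquad(x\in J),\tag{3}$$

$$E(\pi)-E(\pi')=\mathcal R+\lambda\,\mathrm{KL}(\mathrm P_X\pi_J|\mathrm P_X\pi'_J)+\lambda\,\mathrm{KL}(\mathrm P_Y\pi|\mathrm P_Y\pi'),\tag{4}$$

*where $\mathcal R=\varepsilon\,\mathrm{KL}(\pi_J|\pi'_J)$ if $\varepsilon>0$, and $\mathcal R=\langle s,\pi_J\rangle$ if $\varepsilon=0$.*

*Proof.* Since $\varphi'(0+)=-\infty$, adding a little mass would improve a plan for which $a'$ or $\rho'$ has a zero. For $\varepsilon>0$ the same applies to the entries of $\pi'_J$. Thus $E$ is differentiable at $\pi'$ in the cell variables, and (2) are the Karush–Kuhn–Tucker conditions.

For $\varepsilon>0$, summing (2) over $y$ gives (3). For $\varepsilon=0$, (3) says that $\min_y s(x,y)=0$, which holds because $a'(x)>0$.

Finally, expand $E$ to first order at $\pi'$. The remainder of each KL term is again a KL divergence. By (2), the linear term vanishes if $\varepsilon>0$ and equals $\langle s,\pi_J\rangle$ if $\varepsilon=0$. This gives (4). ∎

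Taking $J=X$ in (4) yields

$$\lambda\,\mathrm{KL}(\mathrm P_Y\pi|\mathrm P_Y\pi^*)\le\Delta(\pi).\tag{5}$$

**Lemma 3.2 (Uniform bounds).** *Along any sequence of updates starting from $\pi^0$:*

1. *For an update of $J$ with result $\pi'$, the number $\ell=1/\min_J a'$ satisfies $\ell\le M-1$ and $\ell\,\|\pi'_J\|\le M\mu(J)$.*
2. *Every iterate satisfies $\rho\le M$.*

*In addition, $a^*$ and $\rho^*$ take values in $[1/M,M]$.*

*Proof.* By Jensen's inequality, $\varphi(\|\pi\|)\le E(\pi)/\lambda\le L$ for every iterate and for $\pi^*$. Since $\varphi(s)\ge s-2$, all these plans have mass at most $L+2$.

Jensen's inequality also gives $\|1/\rho'\|_{L^p(\nu)}\ge1/(L+2)$. Hence (3) implies

$$\min_J a'\ge\frac{e^{-L}}{L+2},\qquad \max_J a'\le e^L\min_J a'.$$

This proves item 1. With $J=X$ it also proves the bounds on $a^*$, because $\min a^*\le L+2$. The bounds on $\rho^*$ follow by exchanging $X$ and $Y$.

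For item 2, fix $y$ and let $Z=\sum_x(v_x(y)-\mu(\{x\}))_+$, so that $Z\le\rho(y)\le Z+1$. Initially $Z\le M-1$. If an update produces $\rho'(y)\le\ell$, then $Z'\le M-1$. Otherwise $s(\cdot,y)>0$ on $J$. By (2), the terms of $Z'$ with $x\in J$ then vanish, so $Z'\le Z$. ∎

### 3.2 Sweeps in a fixed order

**Definition 3.3 (Aligned sweeps).** A sequence of sweeps is *aligned* if $X$ has a linear order such that every sweep uses a partition into intervals and visits them in increasing order.

Repeating one arbitrary ordered partition gives aligned sweeps. So does alternating between two staggered partitions of a line, both traversed from left to right.

In this subsection the sweeps are aligned, $\pi^k$ is the plan after $k$ sweeps, and

$$\Delta_k=\Delta(\pi^k),\qquad D_k=\Delta_k-\Delta_{k+1}.$$

Dividing $E$ by $\lambda$, we assume $\lambda=1$ in the lemmas and proofs. The letter $C$ denotes constants that depend only on $L$.

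For $k\ge1$, let $u_x^k$ be the density of the full $Y$-marginal just after the cell containing $x$ has been updated in sweep $k$. Each point is updated once per sweep. Therefore $\pi^k$ satisfies (2) on all of $X\times Y$, with slack

$$s^k(x,y)=c(x,y)+\log a^k(x)+\log u_x^k(y).\tag{6}$$

If all $u_x^k$ were equal to $\rho^k$, the plan would be optimal. We measure the discrepancy by

$$V_k=\int\sum_x v_x^k\,(u_x^k-\rho^k)^2\,\mathrm d\nu,\qquad W_k=\int\max_x|u_x^k-\rho^k|^3\,\mathrm d\nu,\qquad U_k=V_k+W_k.$$

The difficulty is that $n$ steps of size $1/n$ can change the marginal by order one, while the last terms in (4) add up to only $O(1/n)$.

To see the way out, fix $y$ and a partition. Regard the total mass deposited at $y$, up to and including the $k$-th update of a cell, as the position of a particle at time $k$. Its velocity is $u_x^k(y)$. The next lemma shows that a small decrement forces small accelerations. Since the particles cannot overtake each other, their velocities must then nearly agree most of the time.

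**Lemma 3.4 (Small accelerations).** *Let $k\ge1$, let $J_1<\dots<J_n$ be the cells of sweep $k+1$, and put $\delta_j=v_{J_j}^{k+1}-v_{J_j}^k$. Then*

$$\int\Big[\sum_x v_x^k\,|u_x^{k+1}-u_x^k|+\sum_j\delta_j^2\Big]\mathrm d\nu\le C\sqrt{D_k}.$$

*Proof.* Let $\psi(z)=e^z-1-z$, and put $z_1=s^k-s^{k+1}$ and $z_2=\log(a^{k+1}/a^k)$. We sum (4) over the sweep.

The terms $\mathcal R$ contribute at least $\int\psi(z_1)\,\mathrm d\pi^k$. Indeed, for $0<\varepsilon\le1$ their sum is $\int\varepsilon\psi(z_1/\varepsilon)\,\mathrm d\pi^k$, and $\varepsilon\psi(z/\varepsilon)\ge\psi(z)$ by convexity. For $\varepsilon=0$ we have $z_1=-s^{k+1}\le0$ on the support of $\pi^k$, and $-z\ge\psi(z)$ for $z\le0$.

The $X$-marginal terms contribute exactly $\int\psi(z_2)\,\mathrm d\pi^k$. By (6), $z_1+z_2=\log(u_x^k/u_x^{k+1})$. Both densities lie in $(0,M]$, so

$$\psi(z_1)+\psi(z_2)\ge2\psi\Big(\frac{z_1+z_2}{2}\Big)\ge\frac{\min\{1,(z_1+z_2)^2\}}{C}\ge\frac{(u_x^{k+1}-u_x^k)^2}{CM^2}.$$

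The $Y$-marginal terms contribute at least $\sum_j\|\delta_j\|_2^2/(2M)$, since $\varphi''\ge1/M$ on $(0,M]$. The claim follows from the Cauchy–Schwarz inequality, $\|\pi^k\|\le M$ and $D_k\le L$. ∎

The absence of overtaking is captured by the functional

$$\Gamma_k=\int\sum_x v_x^k\,\xi_x^k\,u_x^k\,\mathrm d\nu,\qquad \xi_x^k=\sum_{x'<x}v_{x'}^k-\sum_{x'>x}v_{x'}^k.$$

**Lemma 3.5 (No overtaking).** *For $k\ge1$,*

$$|\Gamma_k|\le C\sqrt{V_k},\qquad U_{k+1}\le28\,(\Gamma_{k+1}-\Gamma_k)+C\sqrt{D_k}.$$

*Proof.* Since $\sum_x v_x^k\xi_x^k=0$, we may replace $u_x^k$ by $u_x^k-\rho^k$ in $\Gamma_k$. As $|\xi_x^k|\le M$, the first bound follows.

For the second, fix $y$ and use the notation of Lemma 3.4. Let

$$A_j=\sum_{i\le j}v_{J_i}^k,\qquad B_j=\sum_{i>j}v_{J_i}^k,$$

and let $A'_j,B'_j$ be the same sums for $\pi^{k+1}$. A bar denotes the mean of the values at $k$ and $k+1$, and we abbreviate $\bar v_j=\bar v_{J_j}$. Put

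$$u_j=A'_j+B_j,\qquad e_j=A'_j-A_j,\qquad f_j=B'_j-B_j=\rho^{k+1}-u_j.$$

Then $u_x^{k+1}=u_j$ for $x\in J_j$. Moreover $e_0=f_n=0$ and

$$\delta_j=u_j-u_{j-1}=e_j-e_{j-1}=f_{j-1}-f_j.$$

Pairs of points within the interval $J_j$ cancel, so

$$\sum_{x\in J_j}v_x^k\xi_x^k=v_{J_j}^k(A_{j-1}-B_j)=A_{j-1}B_{j-1}-A_jB_j.$$

The same holds for $k+1$. We sum by parts, using that $A_jB_j$ and $A'_jB'_j$ vanish for $j\in\{0,n\}$. This gives

$$I:=\sum_x\big(v_x^{k+1}\xi_x^{k+1}-v_x^k\xi_x^k\big)u_x^{k+1}=\sum_{j=1}^n\big(A'_{j-1}B'_{j-1}-A_{j-1}B_{j-1}\big)\delta_j.$$

The last bracket equals $\bar B_{j-1}e_{j-1}+\bar A_{j-1}f_{j-1}$. Insert

$$2e_{j-1}\delta_j=e_j^2-e_{j-1}^2-\delta_j^2,\qquad 2f_{j-1}\delta_j=f_{j-1}^2-f_j^2+\delta_j^2,$$

and sum by parts again. We obtain the identity

$$2I=\sum_j\bar v_j\,(e_j^2+f_j^2)+\sum_j(\bar A_{j-1}-\bar B_{j-1})\,\delta_j^2.\tag{7}$$

Hence $F:=\sum_j\bar v_jf_j^2\le2I+M\sum_j\delta_j^2$.

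The integrand of $V_{k+1}$ is at most $2F$. For the integrand of $W_{k+1}$, use $f_n=0$ and $|\delta_i|\le\min\{2\bar v_i,M\}$ to get

$$|f_j|^3\le\sum_{i>j}3|\delta_i|\,(|f_i|+|\delta_i|)^2\le12F+6M\sum_i\delta_i^2.$$

Thus $U_{k+1}\le28\int I\,\mathrm d\nu+20M\sum_j\|\delta_j\|_2^2$. Finally,

$$\int I\,\mathrm d\nu=\Gamma_{k+1}-\Gamma_k-\int\sum_x v_x^k\xi_x^k\,(u_x^{k+1}-u_x^k)\,\mathrm d\nu,$$

and Lemma 3.4 bounds both error terms. ∎

**Lemma 3.6 (Suboptimality).** *For $k\ge1$,*

$$\frac34\Delta_k\le\int\sum_x\frac{v_x^*}{\rho^*}\,(u_x^k-\rho^k)\,\mathrm d\nu+C\sqrt{V_k}.\tag{8}$$

*Proof.* Convexity of $G$, together with (2) and (6), gives

$$G(\pi^k)-G(\pi^*)\le\int\sum_x(v_x^*-v_x^k)\log u_x^k\,\mathrm d\nu.$$

Adding the $Y$-marginal penalties yields

$$\Delta_k\le\int\Big[\sum_x v_x^*\log\frac{u_x^k}{\rho^*}+\rho^*-\rho^k+R\Big]\mathrm d\nu,\qquad R=\sum_x v_x^k\log\frac{\rho^k}{u_x^k}.$$

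By $\log t\le t-1$, the terms other than $R$ are bounded by the integral in (8). It remains to show that $\int R\,\mathrm d\nu\le\frac14\Delta_k+C\sqrt{V_k}$.

Fix $y$, discard the points with $v_x^k=0$, and put $t_x=\sum_{x'\le x}v_{x'}^k/\rho^k$. Then $u_x^k/\rho^k\ge t_x$. For every decreasing function $h$ on $(0,1]$ we have

$$\sum_x v_x^k\,h(t_x)\le\rho^k\int_0^1h(t)\,\mathrm dt.$$

The choice $h=-\log$ shows that $R\le\rho^k$. Next, $-\log t\le(1-t)(1-\log t)$ on $(0,1]$, and $\int_0^1(1-\log t)^2\,\mathrm dt=5$. Therefore

$$R\le\sum_x v_x^k\,\frac{|u_x^k-\rho^k|}{\rho^k}\,(1-\log t_x)\le\Big(\frac5{\rho^k}\sum_x v_x^k(u_x^k-\rho^k)^2\Big)^{1/2}.$$

On the set where $\rho^k\ge\rho^*/8\ge1/(8M)$, this bound integrates to at most $C\sqrt{V_k}$. Elsewhere $\varphi(\rho^k/\rho^*)\ge\varphi(1/8)>1/2$, so

$$R\le\rho^k\le\tfrac14\,\rho^*\varphi(\rho^k/\rho^*).$$

By (5), this part integrates to at most $\Delta_k/4$. ∎

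**Theorem 3.7 (Aligned sweeps do not freeze).** *Under Assumption 2.2 there is a constant $C$, depending only on $L$, such that for all $k\ge1$:*

1. *If all sweeps use the same partition in the same order, then $\Delta(\pi^k)\le C\lambda k^{-1/3}$.*
2. *For arbitrary aligned sweeps, $\Delta(\pi^k)\le C\lambda k^{-1/5}$.*

*Proof.* For an integer $N\ge1$, set

$$\chi_k=\max\{0,\min\{1,\ k/N-1,\ 4-k/N\}\},\qquad S=\sum_k\chi_k^2U_k.$$

Multiply the second inequality of Lemma 3.5 by $\chi_{k+1}^2$ and sum over $N\le k<4N$. Since $\chi_N=\chi_{4N}=0$ and $\sum_{k\ge N}D_k\le\Delta_N$, we get

$$S\le28\sum_{k=N}^{4N-1}(\chi_k^2-\chi_{k+1}^2)\,\Gamma_k+C\sqrt{N\Delta_N}.$$

Now $|\chi_k^2-\chi_{k+1}^2|\le2\chi_k/N+1/N^2$, while $|\Gamma_k|\le C\sqrt{U_k}$ and $U_k\le C$. So the sum is at most $C\sqrt{S/N}+C/N$. Absorbing the first of these terms gives

$$\sum_{2N<k\le3N}U_k\le S\le C\Big(\frac1N+\sqrt{N\Delta_N}\Big).\tag{9}$$

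*Item 1.* Let $\beta_x^k\in[0,M]$ be the sum of $v_J^k$ over the cells that follow the cell of $x$. Then $u_x^k-\rho^k=\beta_x^{k-1}-\beta_x^k$. The integrals in (8) therefore telescope, and their sum over $2N<k\le3N$ is at most $M$. By monotonicity of $\Delta_k$ and (9),

$$N\Delta_{3N}\le C+C\sqrt{NS}\le C+CN^{3/4}\Delta_N^{1/4}.$$

Hence $z_N=N^{1/3}\Delta_N$ satisfies $z_{3N}\le C+Cz_N^{1/4}$. Since $z_1\le L$, it is bounded along the powers of $3$. Monotonicity of $\Delta_k$ gives the claim for all $k$.

*Item 2.* The integral in (8) is at most $W_k^{1/3}$, so $\Delta_k^3\le CU_k$. By (9), $z_N=N^{1/5}\Delta_N$ satisfies $z_{3N}^3\le C+Cz_N^{1/2}$. We conclude as before. ∎

### 3.3 Updates in random order

**Assumption 3.8.** We have $X,Y\subset\Omega=[0,1]^d$ and $c(x,y)=|x-y|^2$. The set $X$ is partitioned into $n\ge2$ cells with $\mu(J)\le\kappa/n$, and $\mathrm P_Y\pi^0=\nu$. The cells $J_1,J_2,\dots$ are drawn independently and uniformly from the partition.

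No condition is placed on the shapes of the cells. In this subsection superscripts count single updates, so $\pi^t$ arises from $\pi^{t-1}$ by updating $J_t$. Constants $C$ depend only on $d,\lambda,L,\kappa$. We write

$$\eta=n^{-2/(d+2)},\qquad Q(\pi)=\sum_J\|v_J\|_2^2.$$

The quantity $Q$ is small when the mass at a typical $y$ is supplied by many cells. The next lemma shows that the possible decrements of the individual cells then add up to nearly the whole suboptimality. Its competitor is a block approximation [15] in Minty coordinates. A related quantization argument gives the exponent $2/(d+2)$ for quadratically regularized transport in [16].

**Lemma 3.9 (Total decrement).** *Let $\pi$ be a plan with $\rho>0$, and let $\pi^{(J)}$ arise from it by updating $J$. Then*

$$\sum_J\big[E(\pi)-E(\pi^{(J)})\big]\ge\Delta(\pi)-C\,(Q(\pi)+\eta).$$

*Proof.* We first construct a diffuse competitor $\sigma$. Let $\bar x(y)$ be the mean of the conditional law $\pi^*(\cdot|y)$. Split $[0,2]^d$ into $N^d$ equal cubes, where $N=\lceil n^{1/(d+2)}\rceil$. Let $Y_i$ be their non-empty preimages under $y\mapsto y+\bar x(y)$.

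Define $\sigma$ to have $Y$-marginal $\rho^*\nu$. For $y\in Y_i$, let $\sigma(\cdot|y)$ be the $\rho^*\nu$-average of $\pi^*(\cdot|y')$ over $y'\in Y_i$. Then $\sigma$ has both marginals of $\pi^*$. By Jensen's inequality, $\mathrm{KL}(\sigma|\mu\otimes\nu)\le\mathrm{KL}(\pi^*|\mu\otimes\nu)$.

Let $\bar x_i$ and $\bar y_i$ be the corresponding averages of $\bar x(y)$ and $y$ over $Y_i$. The inequality $2\alpha\cdot\beta\le\frac12|\alpha+\beta|^2$ gives

$$\langle c,\sigma-\pi^*\rangle=2\sum_i\int_{Y_i}(\bar x(y)-\bar x_i)\cdot(y-\bar y_i)\,\rho^*\,\mathrm d\nu\le\frac{2dM}{N^2}.$$

Thus $\Delta(\sigma)\le C\eta$.

Let $w_J$ be the density of $\mathrm P_Y\sigma_J$ and put $h=\sum_Jw_J^2/\rho^*$. Since $\pi^*(J\times Y)\le M\kappa/n$,

$$\int h\,\mathrm d\nu=\sum_i\sum_J\frac{\pi^*(J\times Y_i)^2}{\pi^*(X\times Y_i)}\le\frac{M\kappa N^d}{n}\le C\eta.$$

Now compare $\pi^{(J)}$ with $\pi-\pi_J+\sigma_J$. Since $G$ splits over the cells,

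$$\sum_J\big[E(\pi^{(J)})-E(\pi)\big]\le G(\sigma)-G(\pi)+\lambda\int H\,\mathrm d\nu,\qquad H=\sum_J\big[\varphi(\rho-v_J+w_J)-\varphi(\rho)\big].$$

Convexity and $\log t\le t-1$ give

$$\varphi(\rho-v_J+w_J)-\varphi(\rho-v_J)\le w_J\log(\rho+w_J),\qquad \varphi(\rho-v_J)-\varphi(\rho)\le-v_J\log\rho+\frac{v_J^2}{\rho}.$$

For any $\theta>0$ we also have $\log(\rho+w_J)\le\log(\rho^*/\theta)+\theta(\rho+w_J)/\rho^*-1$. Summing over $J$,

$$H\le\varphi(\rho^*)-\varphi(\rho)+\theta h+\Big[(\theta-1)\rho-\rho^*\log\theta+\sum_J\frac{v_J^2}{\rho}\Big].$$

Where $\rho\ge\rho^*/3$, take $\theta=1$. The bracket is then at most $3M\sum_Jv_J^2$. Elsewhere take $\theta=2$. The bracket is then at most $2\rho-\rho^*\log2\le0$. Altogether,

$$\sum_J\big[E(\pi^{(J)})-E(\pi)\big]\le E(\sigma)-E(\pi)+2\lambda\int h\,\mathrm d\nu+3\lambda MQ(\pi),$$

which proves the claim. ∎

It remains to show that $Q$ stays small. This does not follow from a bound on the score, since $Q(\pi^*)$ can be of order one.

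**Lemma 3.10 (Slow concentration).** *For all $t\ge0$,*

$$\mathbb E\,Q(\pi^t)\le Q(\pi^0)+C(1+t/n)\,\eta.$$

*Proof.* We compare $\rho^t$ with a function $g^t$ for which the random removal of a cell is replaced by a uniform decay.

*Step 1: the comparison function.* For $b\ge0$ and $\gamma>0$, let $T(b,\gamma)$ be the positive solution of

$$T-b=(\gamma/T)^p$$

if $p<\infty$, and let $T(b,\gamma)=\max\{b,\gamma\}$ if $p=\infty$. In both cases $T$ is non-decreasing in $b$, and $T-b$ is non-negative and non-increasing in $b$. Put

$$b^t=\rho^{t-1}-v_{J_t}^{t-1},\qquad \gamma^t(y)=\big\|e^{-|\cdot-y|^2/\lambda}/a^t\big\|_{L^p(J_t,\mu)}\quad(y\in\Omega).$$

By (2), $\rho^t=T(b^t,\gamma^t)$ on $Y$. On $\Omega$, define $g^0=1$ and

$$\tilde g^t=(1-1/n)\,g^{t-1},\qquad g^t=T(\tilde g^t,\gamma^t),\qquad r^t=g^t-\tilde g^t\ge0.$$

Let $\ell_t$ be the number $\ell$ of Lemma 3.2 for the $t$-th update. Since $\gamma^t\le\ell_t\,\mu(J_t)^{1/p}$,

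$$g^t(y)>\ell_t\quad\Longrightarrow\quad r^t(y)\le\kappa/n.\tag{10}$$

By induction, $g^t\le M':=\max\{M,\kappa\}$.

*Step 2: convexity.* Set

$$w^t=(\lambda+\varepsilon)\log g^t+|y|^2,\qquad \tilde w^t=(\lambda+\varepsilon)\log\tilde g^t+|y|^2,\qquad \omega^t=\lambda\log\gamma^t+|y|^2.$$

Call a function on $\Omega$ *admissible* if at every point it has a supporting affine minorant with slope in $[0,2]^d$. The function $w^0=|y|^2$ is admissible. So is $\omega^t$, which is a log-sum-exp, or a maximum, of affine functions with slopes $2x$.

The definition of $g^t$ reads $w^t=\Theta(\tilde w^t,\omega^t)$. Here $\Theta=\max$ if $\varepsilon=0$. Otherwise $\Theta(\alpha,\beta)$ is the solution $\tau$ of

$$e^{(\alpha-\tau)/(\lambda+\varepsilon)}+e^{(\beta-\tau)/\varepsilon}=1.$$

The function $\Theta$ is convex, because its epigraph is a sublevel set of a convex function. It is non-decreasing and commutes with adding a constant to both arguments. Its subgradients are therefore probability vectors, so $\Theta$ preserves admissibility. Hence every $w^t$ is admissible.

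*Step 3: the increments are small.* Let $h_t=\max_\Omega(w^t-\tilde w^t)$. We claim that for every sequence of cells,

$$\sum_{i=1}^th_i\le C(n+t)\,\eta.\tag{11}$$

Let $\mathcal Mw(z)=\min_{y\in\Omega}\{w(y)+\frac12|y-z|^2\}$ be the Moreau envelope. Let $y_0$ attain $h_t$, let $\zeta\in[0,2]^d$ be a supporting slope of $w^t$ at $y_0$, and put $z_0=y_0+\zeta\in[0,3]^d$. Completing the square gives

$$\mathcal Mw^t(z)\ge w^t(y_0)+\tfrac12|y_0-z|^2-\tfrac12|z-z_0|^2\ge\mathcal M\tilde w^t(z)+h_t-\tfrac12|z-z_0|^2.$$

Fix a $\sqrt\eta$-net $\mathcal Z$ of $[0,3]^d$ with at most $C\eta^{-d/2}=Cn\eta$ points. Since $\mathcal Mw^t\ge\mathcal M\tilde w^t$ everywhere,

$$h_t\le\frac\eta2+\sum_{z\in\mathcal Z}\big[\mathcal Mw^t(z)-\mathcal M\tilde w^t(z)\big].$$

We have $\tilde w^t=w^{t-1}+(\lambda+\varepsilon)\log(1-1/n)$ and $w^t\le w^0+2\lambda\log M'$. For each $z$, the brackets up to time $t$ therefore sum to at most $2\lambda(\log M'+2t/n)$. This proves (11).

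*Step 4: a Lyapunov function.* Write $v^t=v_{J_t}^t=\rho^t-b^t$ for the new cell marginal. By the monotonicity properties of $T$, the numbers $\rho^t-g^t$ and $r^t-v^t$ have the same sign at each $y$. Their sum is $b^t-\tilde g^t$. Hence $(\rho^t-g^t)^2+(r^t-v^t)^2\le(b^t-\tilde g^t)^2$, and so

$$(\rho^t-g^t)^2+(v^t)^2\le(b^t-\tilde g^t)^2+2r^tv^t.$$

Given $J_1,\dots,J_{t-1}$, the variable $b^t-\tilde g^t$ has mean $(1-1/n)(\rho^{t-1}-g^{t-1})$. Its variance is at most the conditional mean of $(v_{J_t}^{t-1})^2$. On the other hand,

$$Q(\pi^t)=Q(\pi^{t-1})-\|v_{J_t}^{t-1}\|_2^2+\|v^t\|_2^2.$$

Thus the variance is compensated by the term that leaves $Q$. For $\Phi_t=Q(\pi^t)+\|\rho^t-g^t\|_2^2$ we obtain

$$\mathbb E\,\Phi_t\le\mathbb E\,\Phi_{t-1}+2\,\mathbb E\int r^tv^t\,\mathrm d\nu,\qquad \Phi_0=Q(\pi^0).\tag{12}$$

Where $g^t\le\ell_t$, we have $r^t\le g^t\log(g^t/\tilde g^t)\le\ell_th_t/\lambda$. Combining this with (10) and Lemma 3.2 gives

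$$\int r^tv^t\,\mathrm d\nu\le\frac\kappa n\Big(\|\pi_{J_t}^t\|+\frac{Mh_t}{\lambda}\Big).$$

Finally, the mass balance

$$\mathbb E\|\pi_{J_t}^t\|=\mathbb E\|\pi^t\|-(1-1/n)\,\mathbb E\|\pi^{t-1}\|$$

implies $\sum_{i\le t}\mathbb E\|\pi_{J_i}^i\|\le M(1+t/n)$. Summing (12), and using (11) and $1/n\le\eta$, completes the proof. ∎

**Theorem 3.11 (Random order).** *Under Assumptions 2.2 and 3.8 there is $C=C(d,\lambda,L,\kappa)$ such that, for all $t\ge0$ and $k=t/n$,*

$$\mathbb E\,\Delta(\pi^t)\le e^{-k}\Delta(\pi^0)+C\Big(Q(\pi^0)+(1+k)\,n^{-2/(d+2)}\Big).$$

*For $\pi^0=\mu\otimes\nu$ the term $Q(\pi^0)$ can be omitted.*

*Proof.* By Lemma 3.9,

$$\mathbb E\,\Delta(\pi^{t+1})\le\Big(1-\frac1n\Big)\mathbb E\,\Delta(\pi^t)+\frac Cn\big(\mathbb E\,Q(\pi^t)+\eta\big).$$

Insert Lemma 3.10 and sum the geometric series. For the last claim, note that $Q(\mu\otimes\nu)=\sum_J\mu(J)^2\le\kappa/n$. ∎

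**Remark 3.12.** Starting from the product plan, $O(\log n)$ updates per cell reach the expected accuracy $O(n^{-2/(d+2)}\log n)$, uniformly in $\varepsilon\in[0,\lambda]$.

If $\nu$ is fixed, then every coupling $\pi^0$ of $\mu$ and $\nu$ satisfies $Q(\pi^0)\le\kappa/(n\min_y\nu(\{y\}))$. So the same conclusion applies to discretizations of the example with a two-point target and a rotated initial plan, for which balanced domain decomposition freezes [12, Figure 1].

## 4 Counterexamples and lower bounds

### 4.1 Alternating sweep directions

Theorem 3.7 allows any order of the cells, but the order must not be reversed between sweeps.

**Proposition 4.1.** *Let $\lambda=2$, $\varepsilon=0$, $Y=\{-1,1\}$ and $c(x,y)=|x-y|^2$. For every even $N\ge2$ there are a set $X\subset[0,1]$ of $N+1$ points, marginals $\mu,\nu$, and an initial plan satisfying Assumption 2.2 with $L=3$, with the following property. If the singletons of $X$ are swept alternately from left to right and from right to left, then*

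$$\Delta(\pi^k)\ge1/14\qquad\text{for all }k\le N,$$

*where $k$ counts sweeps.*

*Proof.* Let $\nu$ be uniform. Put $h=1/(3N)$ and $x_j=\operatorname{artanh}(jh)$ for $0\le j\le N$. Choose weights $w_0=w_N=1/3$, and $w_j=1/(3N-3)$ otherwise. Define

$$a(x)=m^{-1}e^{-(1+x^2)/2}\cosh x,\qquad \mu(\{x_j\})=\frac{m\,w_j}{a(x_j)},$$

where $m$ is chosen so that $\mu$ has mass one. Since $x_N<0.35$, we have $2/3\le m\le1$.

For $q\in\mathbb R^{N+1}$ with $|q_j|\le w_j$, consider the plan

$$\pi[q](\{(x_j,\pm1)\})=\tfrac m2\,(w_j\pm q_j).$$

Its $X$-density is $a$, and $\rho(\pm1)=m(1\pm\sum_iq_i)$. Start from $\pi^0=\pi[0]$. Since $c\le2$, $\varphi(a)\le1$ and $\varphi(m)\le1$, we may take $L=3$.

If $\sum_iq_i=jh=\tanh x_j$, the slack at $x_j$ is

$$s(x_j,\pm1)=\mp2x_j+2\log(\cosh x_j\pm\sinh x_j)=0.$$

The problem on a singleton cell is strictly convex. By Lemma 3.1, updating $x_j$ therefore adjusts $q_j$ so that $\sum_iq_i=jh$, provided the new value satisfies $|q_j|\le w_j$.

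Consequently a forward sweep adds $h$ to each of $q_1,\dots,q_N$. A backward sweep subtracts $h$ from each of $q_{N-1},\dots,q_0$. After $2l$ sweeps,

$$q=(-lh,0,\dots,0,lh),$$

and all steps are feasible for $l\le N$. These plans have identical marginals, so their scores differ only through the cost:

$$E(\pi^{2l})=E(\pi^0)-2m\,lh\,x_N.$$

Hence $\Delta(\pi^N)\ge E(\pi^N)-E(\pi^{2N})=mx_N/3\ge2/27>1/14$. Monotonicity gives the claim for $k\le N$. ∎

Only the score stalls in this example. The $Y$-marginal moves by order one in every sweep. On the same problems, sweeping always from left to right gives $\Delta(\pi^k)\le Ck^{-1/3}$ with a universal constant.

### 4.2 A hard constraint on the first marginal

The penalty on the $X$-marginal does not couple the cells, but it was used in Lemma 3.4. It cannot be replaced by a constraint.

**Proposition 4.2.** *Replace $\lambda\,\mathrm{KL}(\mathrm P_X\pi|\mu)$ in (1) by the constraint $\mathrm P_X\pi=\mu$, and let $\lambda=1$ and $\varepsilon=0$. There is $c_0>0$ such that, for every $n\ge3$, some problem with $n$ cells and $L=2$ satisfies $\Delta(\pi^k)\ge c_0$ for all $k\le n$, although all sweeps use the same order.*

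*Proof.* Let $Y$ be the set of angles of the vertices of a regular $2n$-gon, that is, the multiples of its central angle $\theta$. Note that $n\theta<4$. Let $R_jy=2j\theta-y$ be the reflection in the axis of angle $j\theta$.

Take $X=\{1,\dots,n\}\times Y$ with cells $\{j\}\times Y$, and let $\mu,\nu$ be uniform. Set $c((j,z),y)=0$ if $y\in\{z,R_jz\}$, and $c=1$ otherwise. The minimal score is zero.

Suppose that $v\ge0$ and that $v-1/n$ is odd under $R_j$. Then $v$ is the $Y$-density of a feasible plan of zero cost on cell $j$: split the mass of $(j,z)$ between $z$ and $R_jz$ in the ratio $v(z):v(R_jz)$.

This plan solves the cell problem if the resulting $\rho$ is even under $R_j$ and takes values in $[5/6,7/6]$. Indeed, each point of the cell then sends mass only to minimizers of $c+\log\rho$. By strict convexity of the penalty, all solutions have the same $Y$-marginal and the same cost.

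Start from the zero-cost plan with

$$v_j(y)=\tfrac1n\big[1-\tfrac13\sin(j\theta)\sin(y-j\theta)\big],\qquad\text{so that}\qquad \rho(y)=1+\tfrac16\cos y.$$

We claim that the $t$-th update, which acts on the cell $j\equiv t\pmod n$, adds

$$\tfrac16(\cos\theta)^{t-1}\sin\theta\,\sin(y-t\theta)$$

to $v_j$ and produces

$$\rho(y)=1+\tfrac16(\cos\theta)^t\cos(y-t\theta).$$

The increment is odd under $R_j$ and the new $\rho$ is even, so only non-negativity of $v_j$ must be checked. The increments of a given cell alternate in sign and decrease in size. Their partial sums are thus at most $\theta/6<2/(3n)$ in absolute value, while initially $v_j\ge2/(3n)$. This proves the claim.

After $k\le n$ sweeps, the amplitude of $\rho-1$ is at least $\frac16(\cos\theta)^{n^2}$. This is bounded away from zero for $n\ge3$, and hence so is $\mathrm{KL}(\rho\nu|\nu)$. ∎

### 4.3 Sharpness for the random order

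**Proposition 4.3.** *Let $X=Y=\{0,\frac1N,\dots,\frac{N-1}N\}^d$ with $N\ge2$, uniform marginals, the quadratic cost and $\varepsilon=0$. Update the $n=N^d$ singleton cells in random order as in Assumption 3.8, starting from $\mu\otimes\nu$, and put $k=t/n$. Then*

$$\mathbb E\,\Delta(\pi^t)\ge(1-1/n)^t\,\Delta(\pi^0).$$

*Moreover, there is $c_0=c_0(d,\lambda)>0$ such that*

$$\mathbb E\,\Delta(\pi^t)\ge c_0\,(1+k)^{-2/d}\,n^{-2/(d+2)}\qquad\text{whenever }1+k\le c_0\,n^{2/(d+2)}.$$

*Proof.* Here $\min E=0$ and $\Delta(\pi^0)=\langle c,\pi^0\rangle$. A cell is still unvisited with probability $(1-1/n)^t$, and then it retains its initial transport cost. This gives the first bound.

For $r\ge1/N$, a ball of radius $r$ has $\nu$-measure at most $(3r)^d$. By the Cauchy–Schwarz inequality, a plan $\pi$ has mass at most $\sqrt{n(3r)^dQ(\pi)}$ on $\{|x-y|\le r\}$. On the complement it has mass at most $\Delta(\pi)/r^2$.

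Its total mass is at least $1-\sqrt{2\Delta(\pi)/\lambda}$, because $\lambda\varphi(\|\pi\|)\le\Delta(\pi)$ and $\varphi(s)\ge\frac12(1-s)_+^2$. Taking expectations and using Jensen's inequality,

$$1\le\sqrt{2\,\mathbb E\Delta(\pi^t)/\lambda}+\frac{\mathbb E\Delta(\pi^t)}{r^2}+\sqrt{n(3r)^d\,\mathbb EQ(\pi^t)}.$$

By Lemma 3.10, $\mathbb EQ(\pi^t)\le C(1+k)\eta$. Choose $r=c_1(1+k)^{-1/d}\sqrt\eta$, with $c_1\le1$ so small that the last term is at most $1/2$. The requirement $r\ge1/N$ becomes $1+k\le c_1^d/\eta$. One of the other two terms is then at least $1/4$, so

$$\mathbb E\Delta(\pi^t)\ge\min\{\lambda/32,\ r^2/4\}.$$

This proves the second bound. ∎

For these problems, Theorem 3.11 and Proposition 4.3 show that $\mathbb E\Delta(\pi^{kn})/\Delta(\pi^0)\to e^{-k}$ as $n\to\infty$, for every fixed integer $k$ and every $\lambda$. At $k=\lceil\log n\rceil$, the expected suboptimality equals $n^{-2/(d+2)}$ up to powers of $\log n$.

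**Conclusion.** With Kullback–Leibler penalties on both marginals, sequential domain decomposition converges at a rate independent of the partition, and it needs neither overlap nor entropy to do so. The order of the cells matters: repeating an order is always safe, whereas reversing it is not.

We do not know whether the exponents $1/3$ and $1/5$ in Theorem 3.7 are optimal. Our results also do not cover the parallel algorithm of [6], or alternation between staggered square partitions in dimension $d\ge2$, which are in general not aligned.
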